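# Post-selection inference in Mendelian randomization can allow any number of candidate instrument sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In Mendelian randomization (MR), some genetic variants are often trusted as instruments while many others may be pleiotropic. Focused selection adds the candidate set of doubtful variants that has the lowest estimated mean square error. Patel, DiTraglia, Zuber and Burgess derived the limit law of the resulting estimator, by an argument that covers a fixed number $K$ of sets and pleiotropic effects of norm $O(n^{-1/2})$, where $n$ is the sample size. We show that their estimator can lose $\sqrt n$-consistency when $K$ grows only polynomially. We then rebuild the selection criterion from the profile score and prove a distribution theorem with no restriction on $K$. The new estimator is approximated in Kolmogorov distance by a Gaussian selection rule with estimated covariances, uniformly over all families of candidate sets, whenever the norm of the pleiotropic effects tends to zero. This gives honest confidence intervals and, after a randomization step, covers data-driven sets. Under local pleiotropy, population covariances can be used when $\log K=o(\sqrt n)$, and this range is sharp.

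## 1 Introduction

### 1.1 Background

MR estimates the effect $\theta_0$ of an exposure on an outcome from the associations of $p$ genetic variants with both traits. A variant $j$ with a direct, or pleiotropic, effect $\tau_j$ on the outcome is an invalid instrument. Biological knowledge may support the validity of a set $V$ of variants. The others offer precision at the risk of bias.

Patel, DiTraglia, Zuber and Burgess (2021; henceforth PDZB) compare candidate sets $S_1,\dots,S_K$ of additional variants by their estimated asymptotic mean square error (AMSE). Their main result, Theorem 4, gives the limit law of the selected estimator, and their confidence intervals rest on it. Their discussion allows $K$ to grow and the sets to depend on the data. The proof, however, combines a finite-dimensional central limit theorem with Slutsky's lemma, and so covers a fixed number of non-random sets.

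Natural lists of candidates are long: the number of unions of gene regions is exponential in the number of regions. Over a long list the criterion overfits both the estimated bias and the estimated strength of the instruments. Errors that are negligible for any one set can then decide which set is chosen.

### 1.2 Recent developments

Three lines of work are relevant. The first derives limit laws after focused selection from a fixed list (Claeskens and Hjort, 2003; Hjort and Claeskens, 2003; DiTraglia, 2016); see Claeskens and Hjort (2026) for a review. PDZB carried this theory to the many weak instruments model of Zhao et al. (2020). The revised version of their paper (Patel et al., 2024) states the theorem for one additional set, with the estimated squared bias truncated at zero. These are the closest results to ours.

The second line studies how best to combine unbiased and possibly biased estimators. Armstrong et al. (2025) obtain optimally adaptive combinations in a Gaussian experiment, Lin et al. (2026) give intervals indexed by the size of the bias, and Chakraborty and Maity (2026) study the cost of adaptation with many sources. These papers address the risk or coverage of other procedures.

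The third line is high-dimensional Gaussian approximation. Chernozhukov et al. (2013) treat maxima of sums, and Sharma (2023) compares expected suprema. For rectangles and independent coordinates, Das and Lahiri (2021) allow a log-dimension of order $o(\sqrt n)$. Our problem concerns the estimate attached to the minimiser of a criterion, with up to $2^{p-|V|}$ dependent candidates and $p$ of order $n$.

### 1.3 Scope of this paper

Proposition 1 shows that PDZB's Theorem 4 can fail for $K=\lfloor n^\nu\rfloor$ with $1/4<\nu<1/2$. We therefore modify their estimator.

Our main result, Theorem 1, gives the distribution of the modified estimator for every family of candidate sets. It also weakens their pleiotropy condition from $\|\tau\|_2=O(n^{-1/2})$ to $\|\tau\|_2=o(1)$, and drops their condition $\|\beta_X\|_3\to0$ on the exposure associations. Theorem 2 determines how large $K$ can be if the limit law is written, as in PDZB, with population covariances. It covers their own estimator too, under an additional condition that always holds when $\theta_0=0$.

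The proofs borrow several devices. Soft minima and interpolation follow Chatterjee (2005) and Chernozhukov et al. (2013). Recovering a minimiser from a perturbed minimum is as in Montanari and Saeed (2022). Measuring the cost of a search by Gaussian integration by parts follows Stein (1981) and Tibshirani and Rosset (2019). The new steps are a stability property of the focused criterion (Lemma S.2) and a bound on the effect of overfitted instrument strength (Lemmas S.3 and S.4). Neither depends on $K$.

We write $\xrightarrow{P}$ and $\xrightarrow{D}$ for convergence in probability and in distribution, and $\mathrm{Kol}(X,Y)=\sup_x|\mathbb P(X\le x)-\mathbb P(Y\le x)|$. For variant-level quantities $x_j$, we put $x_S=\sum_{j\in S}x_j$. All parameters and sets may change with $n$, so our limits are uniform given the bounds in the assumptions. Proofs are collected in the Supplementary Material.

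## 2 Summary data and candidate instrument sets

### 2.1 Many weak instruments

**Assumption 1** (two-sample summary data). The estimates $\hat\beta_{X_j}\sim N(\beta_{X_j},\sigma_{X_j}^2)$ and $\hat\beta_{Y_j}\sim N(\theta_0\beta_{X_j}+\tau_j,\sigma_{Y_j}^2)$, $j=1,\dots,p$, are mutually independent. The variances are known and are $\Theta(1/n)$ uniformly in $j$, and $\theta_0=O(1)$.

**Assumption 2** (instrument strength). $p=O(n)$ and $\|\beta_X\|_2=O(1)$. For a known set $V$, we have $\tau_j=0$ for $j\in V$ and $\sum_{j\in V}\beta_{X_j}^2=\Theta(1)$.

The last condition says that $V$ carries information of order $n$, as is implicit in PDZB's calculations. The number of valid instruments may be fixed or growing.

### 2.2 Additional instruments

Let $A$ be the set of variants outside $V$.

**Assumption 3** (idiosyncratic pleiotropy). $\|\tau\|_2\to0$.

**Assumption 4** (candidate sets). $S_1,\dots,S_K$ are distinct, non-random, non-empty subsets of $A$.

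We put $S_0=\emptyset$, which stands for using $V$ alone. Ties between sets go to the smallest index. Assumption 3 allows some candidates to be biased by a diverging number of standard errors. We call the stronger condition $\|\tau\|_2=O(n^{-1/2})$ *local pleiotropy*.

Let $\Omega_j(\theta)=\sigma_{Y_j}^2+\theta^2\sigma_{X_j}^2$ and $\Omega_j=\Omega_j(\theta_0)$. In PDZB's notation,

$$
\eta_j=\frac{\beta_{X_j}^2}{\Omega_j},\qquad 
\zeta_j=\frac{\sigma_{X_j}^2\sigma_{Y_j}^2}{\Omega_j^2},\qquad 
\xi_j=\frac{2\theta_0^2\sigma_{X_j}^4}{\Omega_j^2},\qquad 
b_j=\frac{\beta_{X_j}\tau_j}{\Omega_j}.
$$

We also write $\sigma_V^2=(\eta_V+\zeta_V)/\eta_V^2$, which is $\Theta(1/n)$.

## 3 Focused selection from many sets

### 3.1 The existing estimator

Let $\hat\theta_S$ minimise $\sum_{j\in V\cup S}(\hat\beta_{Y_j}-\theta\hat\beta_{X_j})^2/\Omega_j(\theta)$. The Valid estimator $\hat\theta_V$ is the case $S=\emptyset$. Put $\hat\Omega_j=\Omega_j(\hat\theta_V)$, $\hat\tau_j=\hat\beta_{Y_j}-\hat\theta_V\hat\beta_{X_j}$, and

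$$
\hat b_j=\frac{\hat\beta_{X_j}\hat\tau_j+\hat\theta_V\sigma_{X_j}^2}{\hat\Omega_j},\qquad 
\hat\eta_j=\frac{\hat\beta_{X_j}^2-\sigma_{X_j}^2}{\hat\Omega_j}.
$$

Define $\hat\zeta_j$ and $\hat\xi_j$ by substituting $\hat\theta_V$ for $\theta_0$, and let $\hat\sigma_V^2=(\hat\eta_V+\hat\zeta_V)/\hat\eta_V^2$. With the variances in PDZB's Theorems 2 and 3, the estimated AMSE of $\hat\theta_S$ minus that of $\hat\theta_V$ simplifies to

$$
\frac{\hat b_S^2-\hat\xi_S}{(\hat\eta_V+\hat\eta_S)^2}-\frac{2\hat\sigma_V^2\hat\eta_S}{\hat\eta_V+\hat\eta_S}. \tag{1}
$$

Their estimator $\hat\theta_{PS}$ is $\hat\theta_S$ at the minimiser of (1) over $S_0,\dots,S_K$.

Their limit law can be written variant by variant. Take independent $U\sim N(0,\sigma_V^2)$, $G_j\sim N(0,\eta_j+\zeta_j)$ and $G_j^\dagger\sim N(0,\xi_j)$, and let

$$
\delta_S=\frac{b_S+G_S-\eta_SU}{\eta_V+\eta_S}. \tag{2}
$$

In (1), replace $\hat b_S$ by $b_S+G_S+G_S^\dagger-\eta_SU$ and remove the other hats. Let $\Lambda_{PS}$ be $U+\delta_S$ at the resulting minimiser. PDZB's Theorem 4 approximates $\hat\theta_{PS}-\theta_0$ by $\Lambda_{PS}$ under local pleiotropy.

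### 3.2 A winner's curse in instrument strength

**Proposition 1** (Failure with polynomially many sets). Let $\theta_0=1$, $\tau=0$, $|V|=n$, $|A|=2n$, and $\beta_{X_j}=\sigma_{X_j}=\sigma_{Y_j}=n^{-1/2}$ for all $j$. For each $\nu\in(1/4,1/2)$ there are non-random families of $K=\lfloor n^\nu\rfloor$ sets for which

$$
\sqrt{\frac n{\log n}}\,(\hat\theta_{PS}-\theta_0)\xrightarrow{P}-3\sqrt{\frac{\nu-1/4}{280}},
$$

whereas $\sqrt n\,\Lambda_{PS}=O_P(1)$. In particular, $\mathrm{Kol}(\hat\theta_{PS}-\theta_0,\Lambda_{PS})\to1$.

This design satisfies the assumptions of PDZB's Theorem 4, and every instrument is valid. Many sets have $\hat b_S$ close to zero, so the winner is a set whose strength is overestimated. The error in $\hat\eta_S$ is correlated with $\hat\theta_S$ even given $\hat b_S$, and the criterion does not register the resulting bias.

### 3.3 A score-based estimator

We remove the gap between the estimated bias and the actual change in the estimate. Let

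$$
\tilde\beta_{X_j}=\frac{\sigma_{Y_j}^2\hat\beta_{X_j}+\hat\theta_V\sigma_{X_j}^2\hat\beta_{Y_j}}{\hat\Omega_j},\qquad 
\tilde b_j=\frac{\tilde\beta_{X_j}\hat\tau_j}{\hat\Omega_j},\qquad 
\tilde\eta_j=\frac{\tilde\beta_{X_j}^2}{\hat\Omega_j}-\hat\zeta_j .
$$

Here $\tilde b_S$ is the profile score of Zhao et al. (2020) at $\hat\theta_V$. For $j\in A$, the factors $\tilde\beta_{X_j}$ and $\hat\tau_j$ are independent given $\hat\theta_V$, as in the tests of Kleibergen (2002) and Moreira (2003). Define

$$
\tilde\sigma^2=\frac{\tilde\eta_V+\hat\zeta_V}{\tilde\eta_V^2},\qquad 
\tilde\delta_S=\frac{\tilde b_S}{\tilde\eta_V+\tilde\eta_S},\qquad 
\tilde w_S=\frac{\tilde\eta_S}{\tilde\eta_V+\tilde\eta_S}.
$$

Call a candidate *eligible* if it is empty or $\tilde\eta_S>0$. Our estimator is

$$
\tilde\theta=\hat\theta_V+\tilde\delta_{\tilde S},\qquad 
\tilde S=\arg\min_{S\text{ eligible}}\big\{\tilde\delta_S^2-2\tilde\sigma^2\tilde w_S\big\}. \tag{3}
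$$

If $\hat\theta_V$ does not exist or $\tilde\eta_V\le0$, the definitions can be completed arbitrarily; this event has probability tending to zero.

The criterion in (3) is again an AMSE comparison. In model (2),

$$
\mathbb E(U+\delta_S)^2-\mathbb EU^2=\mathbb E\delta_S^2-\frac{2\sigma_V^2\eta_S}{\eta_V+\eta_S}.
$$

The criterion vanishes at $S_0$, so $|\tilde\theta-\hat\theta_V|\le\sqrt2\,\tilde\sigma$ for every family of sets.

## 4 Post-selection inference with many sets

### 4.1 Asymptotic distribution of the score-based estimator

Let $\mathbb P^*$ denote probability given the data. Under $\mathbb P^*$, draw independent $U^*\sim N(0,\tilde\sigma^2)$ and $G_j^*\sim N(0,\tilde\eta_j+\hat\zeta_j)$, $j\in A$. Put

$$
\delta_S^*(\tau)=\frac{\sum_{j\in S}\hat\Omega_j^{-1}\tilde\beta_{X_j}\tau_j+G_S^*-\tilde\eta_SU^*}{\tilde\eta_V+\tilde\eta_S}.
$$

Let $\Lambda^*(\tau)$ be $U^*+\delta_S^*(\tau)$ at the eligible set that minimises $\delta_S^*(\tau)^2-2\tilde\sigma^2\tilde w_S$.

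**Theorem 1** (Asymptotic distribution for any number of sets). Under Assumptions 1–4, with no restriction on $K$,

$$
\sup_x\Big|\mathbb P(\tilde\theta-\theta_0\le x)-\mathbb P^*\big(\Lambda^*(\tau)\le x\big)\Big|\xrightarrow{P}0
\qquad\text{as }n\to\infty .
$$

The plug-in quantities need not be uniformly consistent. For exponentially large families, $\max_S|\tilde\eta_S-\eta_S|$ can be of order $n$, the same order as $\eta_V$. The theorem shows that this overfitting does not invalidate the simulated law.

The law depends on the unknown $\tau$. There is thus no conflict with the impossibility results discussed by Leeb and Pötscher (2005).

### 4.2 Confidence intervals

Theorem 1 extends DiTraglia's (2016) two-step construction to all families. Let $x_\gamma(\tau)$ be the $\gamma$-quantile of $\Lambda^*(\tau)$ under $\mathbb P^*$.

**Corollary 1** (Two-step intervals). Under Assumptions 1–4, let $\mathcal T$ be a possibly random set with $\liminf\mathbb P(\tau\in\mathcal T)\ge1-\gamma_1$. For $\gamma_2\in(0,1)$, the interval

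$$
\Big[\tilde\theta-\sup_{\tau'\in\mathcal T}x_{1-\gamma_2/2}(\tau'),\ \ \tilde\theta-\inf_{\tau'\in\mathcal T}x_{\gamma_2/2}(\tau')\Big]
$$

has asymptotic coverage at least $1-\gamma_1-\gamma_2$.

A correct support restriction on $\tau$, as considered by PDZB, gives $\gamma_1=0$. If $|A|\to\infty$, one can instead take those $\tau'$ for which $\sum_{j\in A}(\hat\tau_j-\tau_j')^2/\hat\Omega_j$ is below the $(1-\gamma_1)$-quantile of $\chi^2_{|A|}$. This region is valid because, at $\tau'=\tau$ and given $\hat\theta_V$, the statistic is noncentral chi-square with noncentrality $O_P(1)$.

### 4.3 Data-driven sets

Sets formed by clustering can be handled by Gaussian data splitting (Rasines and Young, 2023; Leiner et al., 2025; see Ma et al., 2023, for a related device in MR). Choose $\omega\in(0,1]$, possibly tending to zero. For each association $\hat\beta$ of a variant in $A$, with variance $\sigma^2$, draw an independent $\epsilon\sim N(0,\sigma^2)$.

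**Corollary 2** (Data-driven sets). Form the candidate sets by any measurable rule from the values $\hat\beta-\epsilon/\omega$. Compute $\tilde\theta$ and $\Lambda^*$ from the data on $V$ and the values $\hat\beta+\omega\epsilon$, with variances $(1+\omega^2)\sigma^2$. Under Assumptions 1–3, Theorem 1 holds with the law of $\tilde\theta$ taken conditionally on the sets, and Corollary 1 holds.

### 4.4 Population covariances

Let $\Lambda^\circ$ be $U+\delta_S$ at the minimiser of $\delta_S^2-2\sigma_V^2\eta_S/(\eta_V+\eta_S)$. This is $\Lambda_{PS}$ with every $\xi_j$ set to zero.

**Theorem 2** (Sharp range for the population law). Suppose Assumptions 1–4 and local pleiotropy hold.

(i) If $\log K=o(\sqrt n)$, then $\mathrm{Kol}(\tilde\theta-\theta_0,\Lambda^\circ)\to0$.

(ii) If in addition $\theta_0^2\,p\,(1+\log K)=o(n)$, then $\mathrm{Kol}(\hat\theta_{PS}-\theta_0,\Lambda_{PS})\to0$.

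(iii) For every $c>0$ there is a design with $\theta_0=0$, $\tau=0$ and $\log K\le c\sqrt n$ in which both distances tend to a positive constant.

Under the null of no causal effect, PDZB's Theorem 4 therefore holds for their own estimator when $\log K=o(\sqrt n)$, and in general no further. Theorem 1 remains valid past this boundary because it uses estimated covariances.

## 5 Conclusion

When focused selection is based on the profile score, its distribution theory needs no limit on the number or overlap of candidate sets. The original estimator can fail with polynomially many sets, and the population form of the limit law can fail once $\log K$ is of order $\sqrt n$.

The results are asymptotic. They do not say that a larger family always lowers risk, and they do not reduce the computational cost of searching it. We have not determined whether the exponent $1/4$ in Proposition 1 is the exact threshold for the original estimator.

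# SUPPLEMENTARY MATERIAL: PROOFS

## Notation

The set $S$ ranges over $S_0,\dots,S_K$. Norms are Euclidean, $L=1+\log K$, and $r=n^{-1/2}+\|\tau\|$. We take $n$ large enough that $r\le1$. Constants $C$ never depend on $n$ or on the candidate sets.

We use three standard Gaussian facts: integration by parts; the Poincaré inequality $\mathrm{Var}\,g(Z)\le\mathbb E\|\nabla g(Z)\|^2$ for a standard normal vector $Z$; and the bound $\|a-b\|$ on the total variation distance between the laws of $a+Z$ and $b+Z$.

Define

$$
a_j(\theta)=\frac{\sigma_{X_j}\sigma_{Y_j}}{\Omega_j(\theta)},\qquad 
T_j(\theta)=\frac{\sigma_{Y_j}^2\hat\beta_{X_j}+\theta\sigma_{X_j}^2\hat\beta_{Y_j}}{\sigma_{X_j}\sigma_{Y_j}\sqrt{\Omega_j(\theta)}},\qquad 
e_j(\theta)=\frac{\hat\beta_{Y_j}-\theta\hat\beta_{X_j}}{\sqrt{\Omega_j(\theta)}}.
$$

The pair $(T_j,e_j)$ is a rotation of $(\hat\beta_{X_j}/\sigma_{X_j},\hat\beta_{Y_j}/\sigma_{Y_j})$. For non-random $\theta$ these variables are therefore independent normals with unit variance. Call their means $t_j(\theta)$ and $\mu_j(\theta)$. Differentiation gives

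$$
T_j'=a_je_j,\qquad e_j'=-a_jT_j. \tag{S.1}
$$

With hats denoting evaluation at $\hat\theta_V$, we have $\tilde b_j=\hat a_j\hat T_j\hat e_j$, $\tilde\eta_j=\hat a_j^2(\hat T_j^2-1)$ and $\hat\zeta_j=\hat a_j^2$.

## Preliminary expansions

**Lemma S.1** (Likelihood estimators). Suppose Assumptions 1–4 hold.

(i) $(\hat\theta_V-\theta_0)/\sigma_V\xrightarrow{D}N(0,1)$. Also $\tilde\eta_V-\eta_V$, $\hat\eta_V-\eta_V$ and $\hat\zeta_V-\zeta_V$ are $O_P(\sqrt n)$.

(ii) If $L=o(n)$, then uniformly in $S$, both $\tilde\eta_S$ and $\hat\eta_S$ equal $\eta_S+o_P(n)$, and $\hat\theta_S-\hat\theta_V=(1+o_P(1))\tilde\delta_S$.

*Proof.* Consider sums $\Sigma_S(\theta)$, over $S$ or $V\cup S$, of quadratic polynomials in $(T_j(\theta),e_j(\theta))$ whose coefficients and their derivatives are uniformly bounded for bounded $\theta$. At fixed $\theta$, the centred sum consists of a normal term with variance $O(n)$ and $O(n)$ independent uniformly subexponential terms. Bernstein's inequality and a union bound give

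$$
\max_S|\Sigma_S(\theta)-\mathbb E\Sigma_S(\theta)|=O_P(\sqrt{nL}+L). \tag{S.2}
$$

The total $\sum_j(T_j^2+e_j^2)$ is free of $\theta$ and has mean $O(n)$. By (S.1), all these sums have a common Lipschitz constant $O_P(n)$ on bounded intervals.

For $Q_S=\sum_{V\cup S}e_j^2$, the Lipschitz bound holds on the whole line in the variable $\arctan\theta$, since $(1+\theta^2)a_j(\theta)$ is bounded. If $L=o(n)$, a finite grid and (S.2) give $\max_S\sup_\theta|Q_S-\mathbb EQ_S|=o_P(n)$. Now $\mathbb EQ_S(\theta)-|V\cup S|$ is $o(n)$ at $\theta_0$, and is always at least $C^{-1}n(\theta-\theta_0)^2/(1+\theta^2)$. Hence the $\hat\theta_S$ exist with probability tending to one and are uniformly consistent.

The score $\psi_S=-Q_S'/2=\sum_{V\cup S}a_jT_je_j$ has derivative $\sum_{V\cup S}\{a_j'T_je_j+a_j^2(e_j^2-T_j^2)\}$. Since $\|\mu(\theta_0)\|=o(\sqrt n)$, the mean of this derivative at $\theta_0$ is $-(\eta_V+\eta_S)+o(n)$. The sums defining $\tilde\eta_S$ and $\hat\eta_S$, evaluated at $\theta_0$, have means $\eta_S+o(n)$. Part (ii) follows from (S.2), the Lipschitz bound, and the mean value theorem applied to $\psi_S(\hat\theta_S)=0$ and $\psi_S(\hat\theta_V)=\tilde b_S$.

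For (i), apply the same argument to $S_0$ alone, with $L=1$. This gives $\hat\theta_V-\theta_0=\psi_\emptyset(\theta_0)/(\eta_V+o_P(n))$. Given $T(\theta_0)$, the numerator is centred normal with variance $\sum_Va_j^2T_j^2=\eta_V+\zeta_V+O_P(\sqrt n)$. This proves normality. The remaining claims follow from (S.2) and the Lipschitz bound. ∎

## A standardised selection problem

Fix a smooth function $\kappa$ such that $1/\kappa(I)$ equals $1+I$ for $I\ge-1/4$, equals $1-I$ for $I\le-1/2$, and otherwise lies between these two values. Put $w(I)=I\kappa(I)$. Then $|w|\le1$ and $|\kappa'|\le C\kappa$, and $\kappa$, $w$ and their first two derivatives are bounded.

Consider parameters $\pi=(\alpha,t,u,\rho)$, with $\alpha,t,u\in\mathbb R^A$, such that for a constant $M$,

$$
0<\alpha_j\le Mn^{-1/2},\quad \|t\|\le M\sqrt n,\quad \|u\|\le M\sqrt n\,r,\quad M^{-1}\le\rho\le M. \tag{S.3}
$$

Let $Z,\varepsilon$ be independent standard normal vectors in $\mathbb R^A$, and put $T=t+Z$. For $z\in\mathbb R$ and $s\in[0,1]$, define

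$$
I_S=\sum_{j\in S}\alpha_j^2(T_j^2-1),\qquad 
Y_S=\rho\sum_{j\in S}\alpha_jT_j(u_j+\varepsilon_j)-zI_S+sz\sum_{j\in S}\alpha_j^2(T_jZ_j-1),
$$

and let $d_S=\kappa(I_S)Y_S$ and $w_S=w(I_S)$. The case $s=1$ will describe the estimator, and $s=0$ the simulated law. A non-empty set with $I_S\le0$ has $d_S^2-2w_S\ge0$ and is never chosen, so eligibility can be ignored.

Fix a smooth $f:\mathbb R\to[0,1]$ with bounded derivatives. For $|h|\le1/2$, let

$$
F_h=\min_S\{d_S^2-2w_S+hf(z+d_S)\}. \tag{S.4}
$$

Then $|F_h|\le5/2$ and $-2\le F_0\le0$. Constants may now depend on $M$ and $f$.

When $s=0$ and $z\sim N(0,1)$ is independent of $(Z,\varepsilon)$, write $\mathcal F_h=\mathbb EF_h$. In that case let $\Lambda_\pi$ be $z+d_S$ at the set selected for $h=0$.

**Lemma S.2** (Perturbed minima determine the law).

(i) The variables $\Lambda_\pi$ are uniformly tight and have densities bounded by $C$.

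(ii) Let $z'$ and $(d_S',w_S')$ be any random variables with $|w_S'|\le1$ and $d_\emptyset'=w_\emptyset'=0$. Define $F_h'$ from them by (S.4), and suppose $\mathbb EF_h'-\mathcal F_h\to0$ for every $f$ and $h$. If a random set $\hat S$ minimises $d_S'^2-2w_S'$ up to $o_P(1)$, then $\mathrm{Kol}(z'+d'_{\hat S},\Lambda_\pi)\to0$. For exact minimisers, the same holds for conditional expectations and conditional laws, with convergence in probability.

*Proof.* Take $s=0$ and condition on $(Z,\varepsilon)$. Each $d_S$ is affine in $z$ with slope $-w_S$. Let $c_S(z)=d_S^2-2w_S$. Then

$$
c_S(z+x)=c_S(z)-2w_Sd_Sx+w_S^2x^2,\qquad 2w_Sd_S=d_S^3-c_Sd_S. \tag{S.5}
$$

*Part (i).* Tightness follows from $|\Lambda_\pi-z|\le\sqrt2$. The selected set changes at finitely many values of $z$. At each change the slope of $F_0=\min_Sc_S$ cannot jump up, so $w_Sd_S$ cannot jump down. The map $d\mapsto d^3-F_0d$ is strictly increasing, so by (S.5) $d_S$ cannot jump down either.

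Between changes, $z+d_S$ has slope $1/(1+I_S)\ge1/(1+\sum_A\alpha_j^2T_j^2)$. The conditional density of $\Lambda_\pi$ is thus at most $1+\sum_A\alpha_j^2T_j^2$, which has bounded mean.

*Part (ii).* Let $h>0$. Suppose $S$ and $S'$ both have criterion within $h$ of $F_0(z)$. Put

$$
\Gamma(z)=2F_0(z)-F_0(z+\sqrt h)-F_0(z-\sqrt h).
$$

Bound $F_0(z+\sqrt h)$ using $S$ and $F_0(z-\sqrt h)$ using $S'$, and then exchange the two sets. By (S.5),

$$
2|w_Sd_S-w_{S'}d_{S'}|\le h^{-1/2}\{\Gamma(z)+4h\}.
$$

We have $|d_S|,|d_{S'}|\le2$ and $F_0\le0$. The second identity in (S.5) therefore gives

$$
\tfrac14|d_S-d_{S'}|^3\le\big|(d_S^3-F_0d_S)-(d_{S'}^3-F_0d_{S'})\big|\le h^{-1/2}\{\Gamma(z)+4h\}+4h .
$$

Moving the second difference onto the normal density $\phi$ shows that $\mathbb E\Gamma(z)\le2h\int|\phi''|$. Hence the largest value of $|d_S-d_{S'}|$ over such pairs has expectation at most $Ch^{1/6}$.

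The sets attaining $F_h$ and $F_{-h}$ have unperturbed criterion within $h$ of $F_0$. It follows that

$$
\frac{\mathcal F_h-\mathcal F_0}h\ge\mathbb Ef(\Lambda_\pi)-Ch^{1/6},\qquad 
\frac{\mathcal F_0-\mathcal F_{-h}}h\le\mathbb Ef(\Lambda_\pi)+Ch^{1/6}.
$$

On the other hand, evaluating the primed criteria at $\hat S$ gives

$$
\frac{F_h'-F_0'}h-o_P(1)\le f(z'+d'_{\hat S})\le\frac{F_0'-F_{-h}'}h+o_P(1).
$$

Both $f$ and the minima are bounded, so we may take expectations. Letting $n\to\infty$ and then $h\downarrow0$ gives $\mathbb Ef(z'+d'_{\hat S})-\mathbb Ef(\Lambda_\pi)\to0$.

By (i), every subsequence of $\Lambda_\pi$ has a further subsequence with a continuous limit law. Pólya's theorem gives convergence in Kolmogorov distance. For the conditional statement, use a countable convergence-determining set of functions $f$, rational $h$, and almost surely convergent subsequences. ∎

We next smooth the minimum. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-2,2]$ and zero outside $[-3,3]$. Put

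$$
q(d)=\chi(d)\{d^2+hf(z+d)\}+9\{1-\chi(d)\},\qquad H_S=q(d_S)-2w_S.
$$

Sets with $|d_S|>2$ lose to $S_0$ both before and after this change, so $F_h=\min_SH_S$. The first three derivatives of $q$ are bounded and vanish outside $[-3,3]$. For $\lambda\ge1$, let

$$
F=-\lambda^{-1}\log\sum_Se^{-\lambda H_S},\qquad\text{so that}\qquad |F-F_h|\le L/\lambda .
$$

Write $\langle\cdot\rangle$, $\mathrm{var}$ and $\mathrm{cov}$ for moments over $S$ with weights proportional to $e^{-\lambda H_S}$. For a coordinate $x$, put $P(x)=\lambda\,\mathrm{var}(\partial_xH)\ge0$. Then

$$
\partial_xF=\langle\partial_xH\rangle,\qquad 
\partial_x\langle g\rangle=\langle\partial_xg\rangle-\lambda\,\mathrm{cov}(g,\partial_xH),\qquad 
\partial_x^2F=\langle\partial_x^2H\rangle-P(x). \tag{S.6}
$$

Let $g_{Sj}=\rho\alpha_j\kappa(I_S)q'(d_S)\mathbb 1\{j\in S\}$, abbreviated to $g_j$ inside averages. Then $|g_{Sj}|\le Cn^{-1/2}$ and $\partial_{\varepsilon_j}H_S=T_jg_{Sj}$.

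Finally, let $R=1+(\|Z\|^2+\|\varepsilon\|^2)/n$, which has bounded moments of every order. We write $\mathbb E_\varepsilon$ for expectation over $\varepsilon$ alone. For fixed $n$ and $\lambda$ all derivatives below grow at most polynomially, which justifies integration by parts.

**Lemma S.3** (Total cost of the search). Uniformly in $\lambda$, $s$, $h$ and $|z|\le M$,

$$
\sum_j\mathbb EP(Z_j)\le C\sqrt n,\qquad 
\sum_j\mathbb E_\varepsilon P(\varepsilon_j)+\sum_j\big|T_j\,\mathbb E_\varepsilon[\varepsilon_j\langle g_j\rangle]\big|\le C\sqrt n\,r\,\mathbb E_\varepsilon R .
$$

*Proof.* For a standard normal coordinate $x$, integration by parts and (S.6) give

$$
\mathbb E_xP(x)=\mathbb E_x\langle\partial_x^2H-x\,\partial_xH\rangle. \tag{S.7}
$$

Let $\nabla$ and $\nabla^2$ be the gradient and Laplacian in $Z$. By (S.3), $|A|=O(n)$ and Cauchy–Schwarz, every $S$ satisfies

$$
\|\nabla I_S\|^2\le CR/n,\quad |Y_S|\le C\sqrt nR,\quad \|\nabla Y_S\|^2\le CR,\quad |\nabla^2I_S|+|\nabla^2Y_S|\le C.
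$$

The chain rule yields

$$
\|\nabla d_S\|+\|\nabla H_S\|\le CR^{3/2},\qquad |\nabla^2d_S|+|\nabla^2H_S|\le C\sqrt nR^3. \tag{S.8}
$$

Since $\|Z\|\le\sqrt{nR}$, summing (S.7) over the $Z_j$ proves the first bound.

Next, $|\partial_{\varepsilon_j}^2H_S|\le CT_j^2/n$. Let $d_S^0$ be the value of $d_S$ at $\varepsilon=0$. Because $d_S$ is affine in $\varepsilon$,

$$
\sum_j\varepsilon_j\partial_{\varepsilon_j}H_S=q'(d_S)(d_S-d_S^0).
$$

Here $q'(d_S)d_S$ is bounded, and $|d_S^0|\le C(n^{-1/2}\|T\|\|u\|+R)\le C\sqrt n\,rR$. Summing (S.7) over the $\varepsilon_j$ bounds $\sum_j\mathbb E_\varepsilon P(\varepsilon_j)$ as claimed.

Finally, $T_j\mathbb E_\varepsilon[\varepsilon_j\langle g_j\rangle]=\mathbb E_\varepsilon\partial_{\varepsilon_j}^2F$. Its absolute value is at most $CT_j^2/n+\mathbb E_\varepsilon P(\varepsilon_j)$. ∎

For $s=0$ and fixed $z$, write $\Phi(z,\pi;T)=\mathbb E_\varepsilon F_h$ and $\bar\Phi(z,\pi)=\mathbb E\Phi(z,\pi;T)$.

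**Lemma S.4** (Comparisons that do not depend on $K$). Let $|z|\le M$.

(i) The expectation of $F_h$ at $s=1$ differs from $\bar\Phi(z,\pi)$ by at most $C\sqrt r$.

(ii) $\mathrm{Var}\,\Phi(z,\pi;T)\le C\sqrt r$.

(iii) Suppose $\pi'$ is obtained from $\pi$ by moving $t$ a distance at most $Mr$, and multiplying $\rho$ and each $\alpha_j$ and $u_j$ by factors whose logarithms are at most $Mn^{-1/2}$ in absolute value. Then $|\bar\Phi(z,\pi')-\bar\Phi(z,\pi)|\le Cr$.

*Proof.* We prove each bound for $F$, uniformly in $\lambda$, and then let $\lambda\to\infty$ with $n$ fixed.

*Part (i).* Differentiating in $s$ and integrating by parts in $Z_j$ gives

$$
\frac d{ds}\mathbb EF=\frac z\rho\sum_j\alpha_j\mathbb E[(T_jZ_j-1)\langle g_j\rangle]
=\frac z\rho\sum_j\alpha_j\mathbb E\big[T_j\langle\partial_{Z_j}g_j\rangle-\lambda\,\mathrm{cov}(\partial_{\varepsilon_j}H,\partial_{Z_j}H)\big].
$$

We have $|\partial_{Z_j}g_{Sj}|\le Cn^{-1/2}(|\partial_{Z_j}d_S|+|\partial_{Z_j}I_S|)$. By (S.8), the first terms contribute at most $Cn^{-1}\mathbb E[\|T\|R^{3/2}]\le Cn^{-1/2}$. By Cauchy–Schwarz and Lemma S.3, the covariances contribute at most

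$$
Cn^{-1/2}\Big(\sum_j\mathbb EP(\varepsilon_j)\Big)^{1/2}\Big(\sum_j\mathbb EP(Z_j)\Big)^{1/2}\le C\sqrt r .
$$

Integrating over $s$ proves (i).

*Part (ii).* At $s=0$, regard $H_S$ as a function of $y_S=\rho\sum_S\alpha_jT_j(u_j+\varepsilon_j)$ and $I_S$. Its partial derivatives are

$$
q'(d_S)\kappa(I_S)\qquad\text{and}\qquad H_S^I=q'(d_S)\{\kappa'(I_S)Y_S-z\kappa(I_S)\}-2w'(I_S). \tag{S.9}
$$

Both are bounded, since $|\kappa'(I_S)Y_S|\le C|d_S|$. With $v_j=\mathbb E_\varepsilon[\varepsilon_j\langle g_j\rangle]$,

$$
\partial_{Z_j}\mathbb E_\varepsilon F=v_j+u_j\mathbb E_\varepsilon\langle g_j\rangle+\mathbb E_\varepsilon\langle H^I\partial_{Z_j}I\rangle .
$$

The last two terms have expected sums of squares at most $Cr^2$ and $C/n$. Since $|v_j|\le Cn^{-1/2}$,

$$
v_j^2\le\frac Cn\mathbb 1\{|T_j|\le\sqrt r\}+\frac C{\sqrt{nr}}|T_jv_j| .
$$

Now $\mathbb P(|T_j|\le\sqrt r)\le\sqrt r$, so Lemma S.3 gives $\sum_j\mathbb Ev_j^2\le C\sqrt r$. The Poincaré inequality proves (ii).

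*Part (iii).* At $s=0$, the vector $t$ enters the bounded variable $F_h$ only through the law of $T$. Moving it costs at most $Cr$ by the total variation bound.

Change the other parameters along the log-linear path, on which (S.3) holds with a larger constant. The derivative along this path is

$$
\dot H_S=\sum_j\omega_j\varepsilon_jT_jg_{Sj}+\sum_j\omega_j'u_jT_jg_{Sj}+H_S^I\dot I_S .
$$

Here $\omega_j,\omega_j'$ are non-random and $O(n^{-1/2})$, and $|\dot I_S|\le Cn^{-1/2}R$. The first sum contributes at most $Cr$ to $|\mathbb E\langle\dot H\rangle|$, by Lemma S.3. The remaining terms are bounded by $CrR$. ∎

## Proofs of the main results

**Proof of Theorem 1.** Define $\pi_0$ and $\hat\pi$ by

$$
\pi_0:\quad\alpha_j=\frac{a_j(\theta_0)}{\sqrt{\eta_V}},\quad t_j=t_j(\theta_0),\quad u_j=\frac{\tau_j}{\sqrt{\Omega_j}},\quad\rho=\frac1{\sigma_V\sqrt{\eta_V}};
$$

$$
\hat\pi:\quad\hat\alpha_j=\frac{\hat a_j}{\sqrt{\tilde\eta_V}},\quad\hat t_j=t_j(\hat\theta_V),\quad\hat u_j=\frac{\tau_j}{\hat\Omega_j^{1/2}},\quad\hat\rho=\frac1{\tilde\sigma\sqrt{\tilde\eta_V}}.
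$$

Assumptions 1–3 imply that $\pi_0$ satisfies (S.3). Put $\Delta=\hat\theta_V-\theta_0$ and $\hat z=\Delta/\tilde\sigma$. Both $\hat\pi$ and $\hat z$ depend only on the data $\mathcal D_V$ from $V$.

For $\theta$ between $\theta_0$ and $\hat\theta_V$, we have $\|\mu(\theta)\|\le C\sqrt n(\|\tau\|+|\Delta|)=O_P(\sqrt n\,r)$. By (S.1), $\|\hat t-t\|=O_P(r)$. Together with Lemma S.1(i), this shows that with probability arbitrarily close to one, for large $M$ and $n$:

- $|\hat z|\le M$ and $\hat\pi$ satisfies (S.3);
- the pair $(\pi_0,\hat\pi)$ satisfies the conditions of Lemma S.4(iii).

We apply Lemma S.4 on this event, conditionally on $\mathcal D_V$.

*The estimator.* Given $\mathcal D_V$, the vectors $\hat T=\hat t+Z$ and $\hat e=\hat\mu+\varepsilon$ on $A$ are independent, with standard normal errors. Direct calculation gives

$$
\hat\mu_j=\hat u_j-\Delta\hat a_j\hat t_j+\Delta\hat\theta_V\sigma_{X_j}^2\hat\Omega_j^{-1}\hat\mu_j .
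$$

The last term has norm $O_P(r)$. Dropping it changes the conditional law of the data by $O_P(r)$ in total variation.

Once it is dropped, $\tilde\eta_S/\tilde\eta_V=I_S$ and $\tilde b_S/(\tilde\sigma\tilde\eta_V)=Y_S$, with parameters $\hat\pi$, $z=\hat z$ and $s=1$. This uses $T_jt_j=(T_j^2-1)-(T_jZ_j-1)$.

Let $F_h'$ be (S.4) for the actual data, with

$$
z'=\hat z,\qquad d_S'=\kappa(\tilde\eta_S/\tilde\eta_V)\frac{\tilde b_S}{\tilde\sigma\tilde\eta_V},\qquad w_S'=w(\tilde\eta_S/\tilde\eta_V). \tag{S.10}
$$

For eligible sets, $d_S'=\tilde\delta_S/\tilde\sigma$ and $w_S'=\tilde w_S$. By Lemma S.4(i) and (iii),

$$
\mathbb E[F_h'\mid\mathcal D_V]=\bar\Phi(\hat z,\pi_0)+o_P(1).
$$

At $s=0$, $\partial_zH_S=-q'(d_S)w_S+h\chi(d_S)f'(z+d_S)$ is bounded. The functions $\bar\Phi(\cdot,\pi_0)$ are thus uniformly bounded and uniformly Lipschitz. Since $\hat z\xrightarrow{D}N(0,1)$, we obtain $\mathbb EF_h'-\mathcal F_h\to0$. Lemma S.2 and $\tilde\sigma/\sigma_V\xrightarrow{P}1$ give

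$$
\mathrm{Kol}(\tilde\theta-\theta_0,\ \sigma_V\Lambda_{\pi_0})\to0. \tag{S.11}
$$

*The simulated law.* Write $U^*=\tilde\sigma z$ and $G_j^*=\hat a_j\hat T_j\varepsilon_j$, with fresh standard normal $z$ and $\varepsilon$. Then $\Lambda^*(\tau)/\tilde\sigma$ is the selected value of $z+d_S$ at $s=0$, with parameters $\hat\pi$ and $T=\hat T$. The $\mathbb P^*$-expectation of its perturbed minimum is $\int\Phi(z,\hat\pi;\hat T)\phi(z)\,dz$.

For each $z$, Lemma S.4(ii) and (iii) give $\Phi(z,\hat\pi;\hat T)-\bar\Phi(z,\pi_0)\xrightarrow{P}0$. By bounded convergence the integral is $\mathcal F_h+o_P(1)$. By Lemma S.2, the Kolmogorov distance between the $\mathbb P^*$-law of $\Lambda^*(\tau)$ and the law of $\sigma_V\Lambda_{\pi_0}$ tends to zero in probability. With (S.11), this proves the theorem. ∎

**Proof of Corollaries 1 and 2.** Let $\Psi_n$ be the continuous distribution function of $\sigma_V\Lambda_{\pi_0}$. The preceding proof shows that $\Psi_n(\tilde\theta-\theta_0)$ is asymptotically uniform and that $\Psi_n(x_\gamma(\tau))\xrightarrow{P}\gamma$. The interval based on the true $\tau$ thus has coverage tending to $1-\gamma_2$. The two-step interval contains it whenever $\tau\in\mathcal T$, which proves Corollary 1.

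For Corollary 2, the variables $\hat\beta-\epsilon/\omega$ and $\hat\beta+\omega\epsilon$ are jointly normal and uncorrelated, hence independent. Conditionally on the sets, Assumptions 1–4 hold for the data used in estimation. The limits above hold along every sequence of families, hence uniformly over families, and can be averaged over the random family. ∎

The next lemma uses the zero-bias identity of Goldstein and Reinert (1997), in the additive form it takes for infinitely divisible laws (Arras and Houdré, 2019).

**Lemma S.5** (Gaussian replacement). Let $H_S(x)=q(m_S+\kappa_Sx_S)+c_S$, with non-random $c_S$, $|m_S|\le M$ and $0\le\kappa_S\le1$. Let $X_j=\gamma_j(t_j+Z_j)\varepsilon_j$, where $|\gamma_j|\le Mn^{-1/2}$. Suppose $v_j=\mathrm{Var}\,X_j$ satisfies $\sum_jv_j\le M$, and let $X_j^\circ\sim N(0,v_j)$ be independent. If $L=o(\sqrt n)$, then

$$
\mathbb E\min_SH_S(X)-\mathbb E\min_SH_S(X^\circ)\to0 .
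$$

*Proof.* The characteristic function of $(t_j+Z_j)\varepsilon_j$ is $\varphi(y)=(1+y^2)^{-1/2}\exp\{-t_j^2y^2/(2+2y^2)\}$. It satisfies

$$
\varphi'(y)=-y\,\varphi(y)\big\{(1+y^2)^{-1}+t_j^2(1+y^2)^{-2}\big\}.
$$

Let $W_j$, independent of everything else, be a standard Laplace variable with probability $1/(1+t_j^2)$, and otherwise a sum of two independent ones. The last display says that

$$
\mathbb E[X_jg(X_j)]=v_j\,\mathbb Eg'(X_j+\gamma_jW_j) \tag{S.12}
$$

for $g(x)=e^{iyx}$. Fourier inversion and approximation extend this to bounded smooth $g$ with bounded derivative.

Let $F$ be the soft minimum with $\lambda=(L\sqrt n)^{1/2}$, and put $P_j=P(x_j)$. By (S.6),

$$
\partial_jP_j=2\lambda\,\mathrm{cov}(\partial_jH,\partial_j^2H)-\lambda^2\big\langle(\partial_jH-\langle\partial_jH\rangle)^3\big\rangle .
$$

The derivatives of $H_S$ are bounded, so $|\partial_jP_j|$ and $|\partial_j^3F|$ are at most $C\lambda(1+P_j)$. With $\iota_j$ the $j$-th unit vector, Grönwall's inequality gives

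$$
|\partial_j^2F(x+y\iota_j)-\partial_j^2F(x)|\le\{1+P_j(x)\}(e^{C\lambda|y|}-1). \tag{S.13}
$$

Take $X^\circ$ independent of $X$. Put $X^s=\sqrt sX+\sqrt{1-s}\,X^\circ$ and

$$
\mathcal E(s)=\sum_jv_j\,\mathbb E\big[\partial_j^2F(X^s+\sqrt s\,\gamma_jW_j\iota_j)-\partial_j^2F(X^s)\big].
$$

By (S.12) and Gaussian integration by parts,

$$
\frac d{ds}\mathbb EF(X^s)=\frac{\mathcal E(s)}2,\qquad 
\mathbb E[X^s\cdot\nabla F(X^s)]=\sum_jv_j\,\mathbb E\partial_j^2F(X^s)+s\,\mathcal E(s).
$$

With $d_S=m_S+\kappa_Sx_S$, the quantity $x\cdot\nabla F(x)=\langle q'(d)(d-m)\rangle$ is bounded. The second identity and (S.6) therefore give $\sum_jv_j\mathbb EP_j(X^s)\le C+|\mathcal E(s)|$.

The $W_j$ have uniformly exponential tails and $\lambda=o(\sqrt n)$. So (S.13) implies $|\mathcal E(s)|\le C\lambda n^{-1/2}(C+|\mathcal E(s)|)$, and hence $|\mathcal E(s)|\le C\lambda n^{-1/2}$ for large $n$. The total error is at most $C\lambda n^{-1/2}+2L/\lambda\to0$. ∎

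**Proof of Theorem 2.**

*Part (i).* Work with $\pi_0$, $s=0$ and fixed $z$. Let

$$
t_j^\circ=\frac{\beta_{X_j}\sqrt{\Omega_j}}{\sigma_{X_j}\sigma_{Y_j}},\qquad X_j=\rho\alpha_j(t_j^\circ+Z_j)\varepsilon_j,\qquad \bar I_S=\frac{\eta_S}{\eta_V}.
$$

Since $t_j-t_j^\circ=\theta_0(\sigma_{X_j}/\sigma_{Y_j})u_j$, local pleiotropy gives $\|u\|+\|t-t^\circ\|\le C$. We have

$$
y_S=\frac{b_S}{\sigma_V\eta_V}+X_S+\rho\sum_{j\in S}\alpha_j\{(t_j-t_j^\circ)(u_j+\varepsilon_j)+Z_ju_j\}.
$$

The last term is normal with mean $O(n^{-1/2})$ and variance $O(1/n)$. Its maximum absolute value over $S$ is $O_P(\sqrt{L/n})$. Also $\max_S|I_S-\bar I_S|=o_P(1)$, by (S.2). By (S.9), dropping the last term and replacing $I_S$ by $\bar I_S$ changes $\mathbb EF_h$ by $o(1)$.

Lemma S.5 now applies with $\kappa_S=1/(1+\bar I_S)$ and the bounded means $m_S=\kappa_S\{b_S/(\sigma_V\eta_V)-z\bar I_S\}$. Since $\mathrm{Var}\,X_j=(\eta_j+\zeta_j)/(\sigma_V\eta_V)^2$, its Gaussian version is the problem defining $\Lambda^\circ/\sigma_V$, given $U=\sigma_Vz$. Integrate over $z$ by bounded convergence, and apply Lemma S.2 and (S.11).

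*Part (ii).* From $\tilde\beta_{X_j}=\hat\beta_{X_j}+\hat\theta_V\sigma_{X_j}^2\hat\tau_j/\hat\Omega_j$ we obtain

$$
\hat b_S-\tilde b_S=-\hat\theta_V\sum_{j\in S}\sigma_{X_j}^2\hat\Omega_j^{-1}(\hat e_j^2-1).
$$

Here $\|\hat\mu\|=O_P(1)$ and $L\le2p$. Bernstein's inequality given $\mathcal D_V$ shows that

$$
\max_S|\hat b_S-\tilde b_S|=O_P\big((|\theta_0|+n^{-1/2})\sqrt{pL}\big)=o_P(\sqrt n).
$$

Also $\hat\xi_A=o_P(n)$. By Lemma S.1, criterion (1) divided by $\tilde\sigma^2$ equals

$$
\{(1+o_P(1))d_S'+o_P(1)\}^2-2w_S'+o_P(1)
$$

uniformly in $S$, in the notation of (S.10). This criterion and $d_S'^2-2w_S'$ both vanish at $S_0$, so both minimisers have $d_S'=O_P(1)$. The set chosen by (1) therefore minimises $d_S'^2-2w_S'$ up to $o_P(1)$. At that set, Lemma S.1(ii) gives $(\hat\theta_{PS}-\theta_0)/\tilde\sigma=\hat z+d_S'+o_P(1)$. By Lemma S.2, (S.11) holds for $\hat\theta_{PS}$. This step needs only $L=o(n)$ and $\theta_0^2pL=o(n)$.

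Likewise, $\max_S|G_S^\dagger|=O_P(|\theta_0|\sqrt{pL})=o_P(\sqrt n)$ and $\xi_A=o(n)$. So the set defining $\Lambda_{PS}$ minimises the standardised criterion of $\Lambda^\circ$ up to $o_P(1)$. The proof of (i) and Lemma S.2 give $\mathrm{Kol}(\Lambda_{PS},\sigma_V\Lambda_{\pi_0})\to0$, which completes (ii).

*Part (iii).* Take $\theta_0=0$, $\tau=0$, $|V|=n$ and $\beta_{X_j}=\sigma_{X_j}=\sigma_{Y_j}=n^{-1/2}$. Let $A$ be the disjoint union of $A_1$ and $A_2$, with $|A_1|=n$ and $|A_2|=\lfloor c\sqrt n\rfloor$. The candidates are the unions of $A_1$ with a subset of $A_2$. Then $\log K\le c\sqrt n$ and $\Lambda_{PS}=\Lambda^\circ$, and (S.11) holds for both estimators. It suffices to show that $\Lambda_{\pi_0}$ and $\Lambda^\circ/\sigma_V$ have different continuous limits.

Here $\alpha_j=n^{-1/2}$, $t_j=1$ and $\rho=2^{-1/2}$. Uniformly over non-empty candidates, $w_S=1/2+o_P(1)$ and

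$$
d_S=\frac{z_1-z}2+\frac1{\sqrt{8n}}\sum_{j\in S\cap A_2}T_j\varepsilon_j+o_P(1),
$$

where $z_1=(2n)^{-1/2}\sum_{A_1}T_j\varepsilon_j\xrightarrow{D}N(0,1)$ independently of $z$. By the law of large numbers, the extreme values of the second term tend to $\pm\ell$, with $\ell=c\,\mathbb E|T_j|/(4\sqrt\pi)$. Its summands are uniformly $o_P(1)$, so its values become dense in $[-\ell,\ell]$.

Put $x=(z_1-z)/2$. In the limit, the best non-empty set has $d_S=\mathrm{sign}(x)(|x|-\ell)_+$, and it is chosen when $|x|<\ell+1$. Since $z=(z+z_1)/2-x$, the limit of $\Lambda_{\pi_0}$ is $x'+k_\ell(x)$. Here $x,x'$ are independent $N(0,1/2)$ variables and

$$
k_\ell(x)=\mathrm{sign}(x)(|x|-\ell)_+\mathbb 1\{|x|<\ell+1\}-x .
$$

For $\Lambda^\circ/\sigma_V$, the same calculation applies with $T_j$ replaced by $\sqrt2$. This gives a strictly larger $\ell$, because $\mathbb E|T_j|<(\mathbb ET_j^2)^{1/2}=\sqrt2$. The law of $k_\ell(x)$ has atoms exactly at $\pm\ell$, and convolution with a normal law is injective. The two limits are therefore continuous and distinct. ∎

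**Proof of Proposition 1.** Divide $A$ into $n$ pairs. For now, draw the sets independently of each other and of the data, each taking one variant at random from every pair. The variables $x_j=\sqrt n\hat\beta_{X_j}$ and $y_j=\sqrt n\hat\beta_{Y_j}$ are independent $N(1,1)$. For $k\ge1$, put

$$
B_k=\frac{\hat b_{S_k}}{\sqrt n},\qquad D_k=\frac{\hat\eta_{S_k}-n/2}{\sqrt n},\qquad J_k=\frac1{4\sqrt n}\sum_{j\in S_k}(y_j^2-x_j^2).
$$

*Normal approximation.* Evaluated at $\theta=1$, the variant-level summands are

$$
\Big(\frac{x_j(y_j-x_j)+1}2,\ \frac{x_j^2-2}2,\ \frac{y_j^2-x_j^2}4\Big),
$$

which have mean zero and covariance

$$
\Xi=\frac14\begin{pmatrix}5&-4&3\\-4&6&-3\\3&-3&3\end{pmatrix}.
$$

Given the data, the vectors $(B_k,D_k,J_k)$ are independent and identically distributed, and each is a sum of $n$ independent two-point vectors. Because $\hat\theta_V-1=O_P(n^{-1/2})$, their conditional mean is $O_P(1)$ and their conditional covariance is $\Xi/2+o_P(1)$. The third absolute moments of the summands total $O_P(n^{-1/2})$.

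Bentkus (2005) shows that if independent centred vectors $X_i\in\mathbb R^3$ have total covariance $\Sigma$, then the normal approximation to their sum has error at most $C\sum_i\mathbb E\|\Sigma^{-1/2}X_i\|^3$ on every convex set. Here the error is $O_P(n^{-1/2})=o_P(1/K)$.

Under the approximating normal law, uniformly over $|B|\le1$, the density of $B$ is $n^{o_P(1)}$. The conditional law of $(D,J)$ given $B$ has mean $O_P(1)$ and covariance tending to

$$
\Xi_c=\frac1{40}\begin{pmatrix}14&-3\\-3&6\end{pmatrix}.
$$

Let $\ell^2=7(\nu-1/4)/10$ with $\ell>0$, and fix a small $\epsilon>0$. The convex set

$$
\mathcal A=\big\{|B|\le n^{-1/4},\ D\ge(\ell-\epsilon)\sqrt{\log n}\big\}
$$

has normal probability $n^{-1/4-10(\ell-\epsilon)^2/7+o_P(1)}$, which is of larger order than $1/K$. The set

$$
\mathcal B=\big\{|B|\le n^{-1/4}\log n,\ \tfrac12(D,J)\,\Xi_c^{-1}(D,J)'>(\nu-\tfrac14+\epsilon)\log n\big\}
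$$

is a difference of two nested convex sets and has normal probability $n^{-\nu-\epsilon+o_P(1)}$. With probability tending to one, some candidate lies in $\mathcal A$ and none lies in $\mathcal B$.

*The selected set.* In this design $\eta_V=\eta_{S_k}=\xi_{S_k}=n/2$ and $\sigma_V^2=3/n$. The value $\hat\xi_{S_k}$ is the same for all $k\ge1$. Also $\max_k|D_k|=O_P(\sqrt{\log n})$, by (S.2) and the Lipschitz bound in Lemma S.1. The mean value theorem in $\hat\eta_S$ shows that $n$ times (1) equals

$$
c_n+(1+o_P(1))B_k^2-(2+o_P(1))D_k/\sqrt n
$$

uniformly in $k\ge1$, where $c_n\xrightarrow{P}-7/2$ does not depend on $k$.

Compare the winner $\hat k$ with a candidate in $\mathcal A$. With probability tending to one, $\hat k\ne0$, $D_{\hat k}\ge(\ell-2\epsilon)\sqrt{\log n}$ and $|B_{\hat k}|\le n^{-1/4}\log n$. The winner also avoids $\mathcal B$. The ellipse $\tfrac12v'\Xi_c^{-1}v\le\nu-1/4$ meets the half-plane $v_1\ge\ell$ only at $(\ell,-3\ell/14)$. Letting $\epsilon\downarrow0$ gives

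$$
J_{\hat k}/\sqrt{\log n}\xrightarrow{P}-\frac{3\ell}{14}=-3\sqrt{\frac{\nu-1/4}{280}}.
$$

By (S.2), $\sum_{V\cup S_k}x_jy_j=2n(1+o_P(1))$ uniformly in $k\ge1$. With equal standard errors the likelihood estimator is then explicit:

$$
\arctan\hat\theta_{S_k}=\frac\pi4+\frac12\arctan\frac{\sum_{V\cup S_k}(y_j^2-x_j^2)}{2\sum_{V\cup S_k}x_jy_j}.
$$

Hence $\sqrt n(\hat\theta_{PS}-1)=(1+o_P(1))J_{\hat k}+O_P(1)$, which gives the stated limit. The convergence holds jointly over the data and the sets, and the sets are distinct with probability tending to one. By Fubini's theorem it holds along some sequence of non-random families.

*The Gaussian law.* Write $G_j=\tfrac35(G_j+G_j^\dagger)+G_j^\perp$. The $G_j^\perp$ are independent of $U$ and of all $G_j+G_j^\dagger$, and hence of the set $S^*$ that defines $\Lambda_{PS}$. Thus $G_{S^*}^\perp=O_P(\sqrt n)$.

All non-empty candidates have the same $\eta_S$ and $\xi_S$. So $|G_{S^*}+G_{S^*}^\dagger-\eta_{S^*}U|$ is at most its value at $S_1$, which is $O_P(\sqrt n)$. It follows that $G_{S^*}=O_P(\sqrt n)$, and therefore $\sqrt n\,\Lambda_{PS}=O_P(1)$. ∎
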